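# Strip Packing up to a Constant Number of Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

In strip packing, rectangles are placed without overlap or rotation in a strip of width 1 so as to minimize the height. No approximation ratio below 3/2 is possible unless P = NP. We ask how many rectangles are responsible for this barrier: how many must a polynomial-time algorithm leave out in order to pack the others within 1 + ε times the optimal height of the complete instance? We show that 2^{O(log³(1/ε))} rectangles suffice, independently of the size of the instance, and that 1/(2ε) − 1 are necessary unless P = NP. For parallel task scheduling, the non-contiguous version of the problem, we determine the answer up to a logarithmic factor: the same lower bound holds, and O((1/ε) log(1/ε)) rectangles suffice.

**Keywords:** strip packing, parallel task scheduling, approximation scheme, outliers, hardness of approximation

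## 1 Introduction

An instance of strip packing is a set I = {r_1, …, r_n} of rectangles with widths w_i ≤ 1 and heights h_i. A *packing* places them axis-parallel, unrotated and with disjoint interiors in a strip of width 1, and OPT(I) is the least height of a packing. The problem models cutting pieces from a roll of material, and running jobs that need a contiguous block of processors.

Dropping contiguity gives parallel task scheduling. A *schedule* assigns to each r_i an interval (y_i, y_i + h_i) with y_i ≥ 0, such that the rectangles whose intervals contain any one point have total width at most 1. Every packing is a schedule.

Both problems are NP-hard to approximate below 3/2, by a reduction from Partition. The instances of this reduction become easy once a single rectangle may be put aside. The algorithm of Harren, Jansen, Prädel and van Stee [7] suggests that the difficulty is also concentrated in general instances. It packs almost all of the area at essentially optimal height, and then spends another 2/3 of that height on inserting the remainder. A workshop or a scheduler could instead postpone a few orders. How few would do?

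We call a polynomial-time algorithm a *(ρ, k)-approximation* if on every instance I it packs all but at most k rectangles into height at most ρ · OPT(I). The algorithm chooses which rectangles to leave out, whereas OPT(I) refers to all of them. For scheduling we use the same definition with the optimal schedule.

**Results.** For k = 0, Schiermeyer [16] and Steinberg [17] achieved ratio 2, and [7] achieved 5/3 + ε. In pseudo-polynomial time, Jansen and Rau [10] obtained 5/4 + ε, which matches the lower bound of Henning et al. [8]. For scheduling, Jansen [9] obtained 3/2 + ε. The asymptotic schemes of Kenyon and Rémila [14] and of Jansen and Solis-Oba [12] have additive terms of at least the largest height, which may equal OPT(I).

Algorithms that leave rectangles out come from knapsack problems. At height (1 + ε)OPT(I), the scheme of Bansal et al. [1] packs all but an ε-fraction of the area. The scheme of [12] (see also Gálvez et al. [6]) packs all but εn rectangles. Our main result replaces εn by a constant.

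**Theorem 1.** *For every ε ∈ (0, 1/2], strip packing has a (1 + ε, k)-approximation with k = 2^{O(log³(1/ε))}. It uses O_ε(n log n) arithmetic operations.*

If all heights are equal, one rectangle is enough for every ε (Corollary 1). In general the number has to grow.

**Theorem 2.** *Let k ≥ 0 and ρ < 1 + 1/(2k + 2). Unless P = NP, neither strip packing nor parallel task scheduling has a (ρ, k)-approximation. Moreover, given n rectangles that fit into the unit square, it is NP-hard to pack all but √n/2 of them into it.*

The classical bound 3/2 is the case k = 0. For scheduling, the bound has the right order up to a logarithm.

**Theorem 3.** *For every ε ∈ (0, 1/2], parallel task scheduling has a (1 + ε, k)-approximation with k = O((1/ε) log(1/ε)).*

For strip packing we do not close the gap between the linear and the quasi-polynomial bound. The closest question that we know to have been studied is one-dimensional. Bismuth et al. [2] determine how many jobs must be splittable to make exact makespan minimization polynomial on a fixed number of machines.

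**Techniques.** We find a fractional packing that consists of few boxes, and we lose one rectangle per box. Rounding steps that leave a constant number of fractional items occur inside earlier algorithms [10, 11, 12]. A version of Theorem 1 with a much larger constant can presumably be extracted from them. Those algorithms separate large from small items by finding, among 1/ε ranges of sizes, a range of negligible area. This makes their constants at least exponential in 1/ε.

Our main new tool avoids that step. We give up a range of sizes in only a small part of the strip. The finer structure of this part can then be simplified, which creates long free spaces. These spaces receive the next range from a larger part of the strip. In each round, either the simplified part doubles or the area still to be handled halves. Hence O(log(1/ε)) ranges suffice.

The lower bound nests k + 1 copies of Partition so that removing a rectangle from one copy does not help another. Its building block is the ring of wide and high rectangles that underlies [7, Lemma 1] and [6]. Theorem 3 rests on a one-dimensional lemma: removing a single item yields enough slack to fill any constant number of bins by dynamic programming.

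## 2 Overview of the algorithm

We write A(T) for the total area of a set T, and h_max(T) for its largest height. Logarithms are binary. Throughout, ε = 2^{−m} for a sufficiently large integer m. We prove ratios 1 + O(ε), from which the theorems follow by rescaling ε.

**Shelf packing.** The algorithm NFDH of Coffman et al. [3] packs any set T into height at most 2A(T) + h_max(T). Suppose it is run in a u × v rectangle on items of width at most w and height at most h. Then it packs either all items or area at least uv − wv − uh. Indeed, each closed shelf is filled to width more than u − w with items at least as high as the next shelf.

**Scaling.** For both problems the optimum lies between U = max(A(I), h_max(I)) and 3U. As in [7], we divide all heights by each of the values (1 + iε)U, 0 ≤ i ≤ 2/ε, and keep the lowest solution found. At the cost of a factor 1 + ε, we may thus assume that the optimum is at most 1 and aim for height 1 + O(ε). On a wrong guess, our algorithms either fail or still leave out at most the stated number of rectangles.

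**Rounding.** The next two lemmas are standard; see [10] for the first and [5, 13, 14] for the second. An *octave* is an interval (2^{−i−1}, 2^{−i}]. For h in this octave let g(h) = ε2^{−i−1}, and let h̄ be h rounded up to a multiple of g(h). Then h̄ lies in the same octave, and each octave contains 1/ε rounded values.

**Lemma 1.** *If I has a packing (schedule) of height at most 1, then with rounded heights it has one of height at most 1 + 2ε in which each r_i starts at a multiple of g(h_i).*

*Proof.* Stretch the vertical axis by 1 + 2ε. The space of r_i now has height at least h_i + 2g(h_i) ≥ h̄_i + g(h_i), so the rounded rectangle can start at a grid point inside it. ∎

**Lemma 2.** *Let δ < 1 be a power of two, let K = (1/ε) log(1/δ), and let F be a set of rectangles wider than δ. We can partition F into F_0, F_1, F_2 with |F_0| ≤ K and A(F_1) ≤ 2εA(F), and round up the widths in F_2 to at most K values, such that the rounded rectangles can be cut into horizontal slices that fit inside the rectangles of F.*

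*Proof.* For each octave of widths, stack its rectangles by non-increasing width and cut the stack into 1/ε layers of equal height. The rectangles that are cut go to F_0. Those inside the first layer go to F_1; they make up at most a 2ε-fraction of the area of the stack. Round the rectangles inside any later layer to the largest width among them. Their slices fit into the preceding layer. ∎

**Box packings.** We work with fractional packings in both directions, similar to those of Khan and Sharma [15]. A *box packing* in a rectangle Ω is a finite family of rectangles in Ω with disjoint interiors, called *boxes*. Each box is marked *horizontal* or *vertical*. The *length* of a horizontal box is its width, and its *thickness* is its height. For a vertical box it is the other way round. A box may be *sliced* into thinner boxes of the same length. The *supply* of an orientation and a length is the total thickness of the boxes of that kind.

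A *slab* is the part of Ω between two vertical lines, and a *lane* is the part between two horizontal lines. A box *spans* a slab or lane if it has a side on each of the two lines. Every statement about box packings has a *transposed* form in which the axes are exchanged.

**Lemma 3.** *Suppose that the vertical boxes have at most q different lengths. Let Z be a slab that is crossed completely by every horizontal box meeting its interior. Then Z can be divided into at most q + 1 slabs, and the parts of vertical boxes in Z can be replaced by vertical boxes that each span one of these slabs. The horizontal boxes and the vertical supplies within Z do not change.*

*Proof.* Cut Z along the left and right sides of all vertical boxes into thin slabs. To each thin slab assign the vector that counts its vertical boxes of each length. The supplies in Z are the sum of these vectors, weighted by the widths. By Carathéodory's theorem, the same sum is obtained from at most q + 1 of the vectors, with nonnegative weights of the same total. Stretch the corresponding thin slabs to these widths and discard the others. All thin slabs meet the horizontal boxes at the same heights, so no overlap arises. ∎

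**Algorithm.** We set

L = 2m + 3, λ(q) = ε⁵q^{−4L}, η = λ(ε^{−2}), δ = λ(1/η), N = δ^{−4}.

Then η and δ are powers of two, log(1/η) = O(m²) and log(1/δ) = O(m³). In particular K = (1/ε) log(1/δ) ≤ ε^{−2}.

A rectangle is *flat* if h_i ≤ ε and w_i > δ. It is *tiny* if h_i ≤ εη and w_i ≤ δ. All other rectangles are *upright*; they are higher than εη. We apply Lemma 2 to the set F of flat rectangles, and we round the heights of the upright ones.

We sort the tiny rectangles by non-increasing width and stack them in this order, starting a new stack whenever the height would exceed η. Each stack becomes a *bundle*, a rectangle of height η that is as wide as its widest member. Every bundle but the first has area at most 1/(1 − ε) times that of the contents of its predecessor. Since A(I) ≤ 1, the area of the bundles exceeds that of the tiny rectangles by at most 2ε + δη ≤ 3ε.

The resulting *items* fall into *classes*. There is a horizontal class for each rounded width in F_2, and a vertical class for each rounded height above εη. The bundles belong to the vertical class of length η. The *demand* of a class is the total thickness of its items. Its *deficit* in a box packing is its length times max(0, demand − supply). A class is *tall* if it is vertical and longer than ε. Items of all other classes have height at most ε.

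A box packing in [0, 1] × [0, 1 + 2ε] is *admissible* if every box belongs to a class and

- **2.1.** there are at most N boxes,
- **2.2.** the lengths of the vertical boxes sum to at most 2ε/δ, and
- **2.3.** tall classes have no deficit, and the other deficits sum to at most 19ε.

> **Algorithm 1** Pack all but N + K rectangles
>
> *Requirement:* OPT(I) ≤ 1.
>
> 1. Compute F_0, F_1, the items and their classes.
> 2. Find an admissible box packing.
> 3. For each class, lay the thicknesses of its boxes end to end on a line, starting at 0, and mark their right ends. Lay the thicknesses of its items on the same line, again from 0. An item is *cut* if it has a mark in its interior, and *surplus* if it lies beyond all boxes. Put every other item into the corresponding box.
> 4. Pack F_1, the surplus items and the cut bundles on top with NFDH.
> 5. Leave out F_0 and the remaining cut items.

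Section 3 contains the main structural lemma. In Section 4 we apply it twice and prove Theorem 1. Section 5 proves Theorem 2. Section 6 treats the one-dimensional problem, from which Section 7 derives Theorem 3.

## 3 Vertical boxes in few slabs

**Lemma 4.** *Let q ≥ 1/ε and λ = λ(q). Let P be a box packing in a rectangle Ω with sides at most 2, such that*

- **3.1.** *the vertical boxes have at most q different lengths, and*
- **3.2.** *for every γ ∈ (0, 1], the left and right sides of the horizontal boxes longer than γ lie on at most q/γ vertical lines.*

*Then there is a box packing P′ in Ω with the following properties.*

- *(a) Ω is divided into at most ε/λ slabs, and every vertical box spans one of them.*
- *(b) The vertical supplies are those of P.*
- *(c) Up to position, the horizontal boxes arise from those of P as follows. Each box of length at most ελ is replaced by a box of length λ and the same area. Then boxes are sliced, and slices of length at most ε and total area at most 8ε are deleted.*

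*Proof.* Let γ_j = ε⁵q^{−4j}, so that γ_L = λ. A horizontal box has *level* 0 if it is longer than γ_0. It has level j ∈ {1, …, L} if its length is in (γ_j, γ_{j−1}], and level L + 1 otherwise.

Divide Ω into M = ε^{−4} slabs of equal width, called *cells*. Delete the horizontal boxes of positive level that cross a cell boundary. Their area is at most 2Mγ_0 = 2ε. For j ≥ 1, let a_j(Q) be the area of the remaining boxes of level j in the cell Q, and let T_j(Q) = Σ_{i≥j} a_i(Q).

Every cell will receive a *rank* s(Q) ∈ {1, …, L}. We describe the construction for arbitrary ranks and choose them at the end.

**Simplifying the cells.** Take out of each cell Q all horizontal boxes of level at least s(Q). The horizontal boxes that still meet a cell of rank s are longer than γ_{s−1}. Cut the cells of rank s along the lines that Condition 3.2 provides for γ_{s−1}. This gives at most M + q/γ_{s−1} ≤ 2q/γ_{s−1} pieces.

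Apply Lemma 3 to each piece, and give the resulting slabs the rank of their cell. There are at most 4q²/γ_{s−1} ≤ 4ε²/γ_s slabs of rank s. Summing a geometric series, we get

(number of slabs of rank at most j) ≤ 8ε²/γ_j.  (1)

With j = L this proves (a), and (b) holds by Lemma 3. The free area in Q is now at least T_{s(Q)}(Q). Within each slab it consists of rectangles of the full width of the slab.

**Reinserting the boxes.** Among the boxes taken out, replace those of length at most ελ as described in (c). This changes neither levels nor areas. For j = 1, …, L + 1 in turn, we insert the boxes of level j into the slabs of rank less than j.

The free space of a slab always consists of rectangles that lie above one another and touch its right side. To insert a box of length ℓ, take such a rectangle of width at least ℓ. Put as thick a slice of the box as fits into its lower left corner, and repeat. Each step finishes the box or shortens a free rectangle by ℓ, so the process ends. If no free rectangle is wide enough, delete the rest of the box.

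Suppose that something is deleted, and let j be the last level at which this happens. After this level, all free rectangles in slabs of rank less than j are narrower than γ_{j−1}. By (1), their area is at most 16ε² ≤ ε. The area inserted so far is therefore at least

Σ_{s(Q)<j} T_{s(Q)}(Q) − ε.

The area that had to be inserted so far is Σ_{s(Q)≤j} (T_{s(Q)}(Q) − T_{j+1}(Q)). So the area deleted during reinsertion is at most Δ_j + ε, where

Δ_j = Σ_{s(Q)=j} a_j(Q) − Σ_{s(Q)<j} T_{j+1}(Q).

Note that Δ_{L+1} = 0. If we find ranks with Δ_j ≤ 5ε for all j ≤ L, the total loss is at most 2ε + 5ε + ε, which proves (c).

**Choosing the ranks.** Let a_j and T_j be the sums of a_j(Q) and T_j(Q) over all cells. Then T_1 ≤ 4. Set p_0 = 0 and p_1 = ε. For j = 2, …, L, use the first rule that applies:

1. If T_j ≤ ε, let p_j = 1.
2. If a_j ≤ T_{j+1}, let p_j = min(1, 2p_{j−1}).
3. Otherwise let p_j = p_{j−1}.

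We claim that p_L = 1. If not, rule 1 is never used, and rule 2 is used at most m − 1 times. Whenever rule 3 is used we have T_j > 2^{−m} and T_{j+1} < T_j/2, so it is used at most m + 2 times. This accounts for at most 2m + 1 of the L − 1 = 2m + 2 steps, a contradiction.

Choose the ranks independently with Pr[s(Q) ≤ j] = p_j. Then

E[Δ_j] = (p_j − p_{j−1}) a_j − p_{j−1} T_{j+1}.

This is at most 4ε for j = 1, at most ε under rule 1, and at most 0 under rules 2 and 3.

Each Δ_j is a sum of M independent terms. Each term is bounded in absolute value by the area of a cell, which is at most 4/M. So the variance is at most 16/M = 16ε⁴, and Chebyshev's inequality gives Pr[Δ_j > 5ε] ≤ 16ε². Since 16ε²L < 1, suitable ranks exist. ∎

## 4 The algorithm finds a packing

We first apply Lemma 4 in transposed form, where the rounding of heights supplies Condition 3.2. This puts the horizontal boxes into few lanes, which supplies Condition 3.2 for a second application.

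**Lemma 5.** *If OPT(I) ≤ 1, then an admissible box packing exists.*

*Proof.* Take the packing of Lemma 1. Regard the upright and tiny rectangles, with rounded heights, as vertical boxes. Replace the flat rectangles by the slices from Lemma 2 and regard these as horizontal boxes. They have at most K ≤ ε^{−2} different lengths.

A vertical box longer than γ has its top and bottom on a grid whose spacing is a power of two exceeding εγ/2. These grids are nested, so all such sides lie on at most 4/(εγ) + 1 ≤ ε^{−2}/γ horizontal lines. Hence the transposed Lemma 4 applies with q = ε^{−2} and λ = η.

Afterwards there are at most ε/η lanes, and every horizontal box spans one of them. The tiny rectangles have been replaced by boxes of length η, so every box belongs to a class. Only vertical boxes of length at most ε were lost, with total area at most 8ε.

A lane contains at most 1/γ horizontal boxes longer than γ. The left and right sides of all such boxes thus lie on at most 2ε/(ηγ) ≤ 1/(ηγ) lines. The vertical boxes have at most (1/ε) log(1/(εη)) ≤ 1/η lengths. So Lemma 4 applies with q = 1/η and λ = δ. All horizontal boxes are longer than δ, so none is replaced, and area at most 8ε of them is lost.

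Now every vertical box spans one of at most ε/δ slabs of height at most 2. This gives Condition 2.2. Tall classes have lost nothing. Including the excess area of the bundles, the other deficits sum to at most 8ε + 8ε + 3ε. This gives Condition 2.3.

It remains to bound the number of boxes. Vertical boxes are longer than εη, so there are at most 2/(δη) ≤ δ^{−2} of them. Cut the packing along the horizontal lines through their tops and bottoms, and apply the transposed Lemma 3 to each part. This changes neither the vertical boxes nor any supply. It yields at most (2δ^{−2} + 1)(K + 1) lanes with at most 1/δ horizontal boxes each. In total there are at most δ^{−4} boxes. ∎

*Proof of Theorem 1.* In Step 2 of Algorithm 1 we enumerate the number of boxes, the class of each box and, for each pair of boxes, one of the relations left of, right of, above, below. Conditions 2.1 and 2.2 depend only on these choices. Given them, disjointness, containment and Condition 2.3 form a linear program. Its variables are the coordinates, the thicknesses and upper bounds on the deficits. By Lemma 5, one of these programs is feasible. Their number and dimensions are bounded in terms of ε, so Step 2 takes O_ε(1) arithmetic operations. The other steps take O_ε(n log n).

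In Step 3 at most one item is cut per box. Hence at most N + K = 2^{O(m³)} rectangles are left out.

A cut bundle has width at most δ and is as high as the box that cuts it. By Condition 2.2, the cut bundles have total area at most 2ε. By Condition 2.3, the surplus items have area at most 19ε, and none of them belongs to a tall class. Finally, A(F_1) ≤ 2ε. Step 4 therefore packs items of height at most ε and total area at most 23ε, which needs height at most 47ε. The total height is at most 1 + 49ε. ∎

## 5 Nested copies of Partition

An instance of Partition consists of positive integers s_1, …, s_p ≤ B with sum 2B. It is *solvable* if some of them sum to B. Fix k ≥ 0 and an integer f ≥ 1. Let t = 1/(2k + 2) and D = 4B, and for j = 0, …, k let

u_j = BD^j, v_j = u_j + 2(u_0 + … + u_{j−1}), H_j = 1 − (2j + 1)t.

Since D − 1 ≥ 2B, we have

v_j < (B + 1)D^j ≤ D^{j+1}/2.  (2)

We use a strip of width W = v_k; dividing all widths by W restores width 1. The instance consists of the following rectangles.

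- For j = 0, …, k there are p *rods of type j*, with height H_j and widths s_1D^j, …, s_pD^j.
- For j = 0, …, k − 1 there are 2f *plates of type j*, with height t/f and width W − v_j.

**Lemma 6.** *If the Partition instance is solvable, all rectangles can be packed into height 1. If all but at most k of them can be scheduled in height less than 1 + t − kt/f, the Partition instance is solvable.*

*Proof.* Given a solution, the rods of type j form two blocks of size u_j × H_j. Let W_j = W − 2(u_0 + … + u_{j−1}). We maintain a free rectangle of width W_j and height 1 − 2jt = H_j + t.

For j < k, put one block of rods into its lower left corner and the other into its upper right corner. The plates of type j form two stacks of size (W_j − u_j) × t, which go into the other two corners. The free rectangle for j + 1 remains in the middle. The last free rectangle has size u_k × 2t. Since H_k = t, it holds the two blocks of type k on top of each other.

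For the second statement, add the missing plates on top of the schedule. Its height stays below 1 + t. There are k + 1 types of rods, so for some j no rod of type j is missing. Keep only these rods and the plates of types at most j.

By (2), every plate is wider than W/2, so the intervals of the plates are disjoint. Also by (2), every rod of type j is wider than v_i for i < j. Its interval is therefore disjoint from those of the plates of types below j. Delete these plates and close the gaps. We obtain a schedule of the rods and plates of type j with height

H < 1 + t − 2jt = H_j + 2t.

We show that the rods fall into two groups, each of total width at most v_j.

*Case 1. j = k.* Here H < 3t and the rods have height t. The interval of each rod contains H/3 or 2H/3. The rods containing either one of these points have total width at most W = v_k.

*Case 2. j < k.* Here H_j ≥ 3t, so H < 2H_j and the interval of every rod contains H/2. Let Φ be the union of the closed intervals of the plates. Its complement in [0, H] has measure H − 2t < H_j, so the interval of every rod meets Φ. It therefore contains the last point of Φ in [0, H/2] or the first point of Φ in [H/2, H]. The rods whose open intervals contain a given point of Φ all run together with a plate at some nearby height. So their total width is at most v_j.

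By (2), the numbers s_i of each group sum to less than B + 1. Hence both sums equal B. ∎

*Proof of Theorem 2.* Given ρ < 1 + t, choose f with ρ < 1 + t − kt/f. By Lemma 6, a (ρ, k)-approximation for either problem returns height below 1 + t − kt/f exactly if the Partition instance is solvable.

For the second claim, take k = p ≥ 3 and f = k + 1, so that 1 < 1 + t − kt/f. The instance has polynomial size. It consists of n = 3k(k + 1) ≤ 4k² rectangles, so √n/2 ≤ k, and Lemma 6 applies again. ∎

## 6 Filling bins with all items but one

In this section an item is a positive number, and the *load* of a bin is the sum of its items. Removing an item creates slack in only one bin. We distribute this slack with the moving-knife procedure of Dubins and Spanier [4]. Each bin receives an amount comparable to the precision needed to describe its own items.

**Lemma 7.** *Given n items and a number b of bins, we can compute with (n + 1)^{O(b²)} arithmetic operations a list of assignments, each leaving out at most one item, with the following property. For every assignment of all items, with loads L_1, …, L_b, the list contains an assignment whose load in bin j is at most L_j for every j.*

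*Proof.* Fix an assignment of all items. A *gap* of a bin is the interval between two of its items that are consecutive in sorted order. Let g_j be the length of the b-th longest gap of bin j, or 0 if the bin has fewer than b gaps. Splitting at the b − 1 longest gaps (at all gaps, if there are fewer) shows that the items of bin j lie in at most b intervals of the form [c, c + ng_j], where c is an item.

**Creating slack.** Every bin with g_j > 0 offers its b longest gaps. Among the gaps offered by bins not yet served, choose the one whose lower end u is largest, and serve its bin. Withdraw all offered gaps whose upper end exceeds u, and repeat.

All offered gaps have lower end at most u, and the gaps of one bin have disjoint interiors. So each waiting bin loses at most one gap per round, and every bin with g_j > 0 is served. Number these bins 1, …, r in the order of service. Their chosen gaps [u_j, v_j] satisfy v_j − u_j ≥ g_j and v_{j+1} ≤ u_j.

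If r ≥ 1, leave out the item v_1, and for each j < r move the item v_{j+1} into bin j. The load of bin j < r drops by v_j − v_{j+1} ≥ g_j. The load of bin r drops by v_r ≥ g_r. In this modified assignment every bin j has load at most L_j − g_j, and its items lie in at most b + 1 intervals [c, c + ng_j].

**Using the slack.** For each bin we enumerate g_j, which is 0 or a difference of two items, and the at most b + 1 left ends c. An item x is allowed in bin j if it lies in one of the intervals of that bin. Let c be the largest left end of the bin with c ≤ x. The *rounded size* of x in bin j is c + zg_j/n, where z ≥ 0 is the least integer that makes this at least x. Then z ≤ n².

The rounded load of a bin is determined by the number of items at each left end and by the sum of the values z. So there are (n + 1)^{O(b²)} vectors of rounded loads. For each choice of the omitted item, including none, a dynamic program over the items finds one assignment for every attainable vector. These assignments form the list.

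For the correct choices, the list contains an assignment with the same rounded loads as the modified one. Rounding adds at most g_j to the load of bin j. Hence these rounded loads, and the true loads below them, are at most L_j. ∎

**Corollary 1.** *For every ε > 0, strip packing with equal heights has a (1 + ε, 1)-approximation.*

*Proof.* This is bin packing. Apply Lemma 7 for b = 1, …, ⌈2/ε⌉ and return the first assignment with all loads at most 1. It uses at most the optimal number of bins. If there is no such assignment, the optimal number b* exceeds 2/ε. Then the scheme of [5] packs all items into (1 + ε/2)b* + 1 ≤ (1 + ε)b* bins. ∎

## 7 Schedules without contiguity

In a schedule, the rectangles with a common height and starting point act as a single bin. Lemma 7 loses one item however many bins there are. We can therefore afford the usual separation of sizes, as in [9, 11], because it affects only the running time.

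*Proof of Theorem 3.* Assume that a schedule of height at most 1 exists, and let S be the rounded schedule from Lemma 1.

**Thresholds.** Let K′ = m/ε and C = (K′ + 1)^{1/ε}. For a power of two θ ≤ ε², let d = (1 + 2ε)/(εθ), and let θ′ be the largest power of two with

θ′(dC/ε + K′) ≤ ε.  (3)

Then θ′ < θ. Start from θ = ε² and repeatedly replace θ by θ′. Within 1/ε steps we reach a value for which the rectangles with heights in (θ′, θ] have area at most ε. We set these aside. Call a rectangle *long* if it is higher than θ, and *short* if its height is at most θ′. Divide [0, 1 + 2ε] into d lanes of height εθ. In S, every long rectangle starts and ends on lane boundaries.

**Long rectangles.** For each rounded height above θ, apply Lemma 7 to the widths of the rectangles of that height, with one bin for each possible starting lane. Try all combinations of one assignment from each list. For fixed ε there are polynomially many. For some combination, the width c_i that is left in each lane i is at least what the long rectangles leave in S.

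At most one rectangle is omitted per rounded height. Those of height at most ε² have total height at most (1/ε) · 2ε² = 2ε, and we set them aside. The others are left out for good. There are at most 2m/ε of them.

**Short rectangles wider than ε.** Apply Lemma 2 to these, with ε in place of δ. A *configuration* is a possibly empty multiset of rounded widths with sum at most 1. There are at most C configurations. By linear programming, divide the height of each lane i among the configurations of width at most c_i, so that the demand of every rounded width is met exactly. For the right combination this program is feasible, as the slices of Lemma 2 in S show. We continue with any combination for which all c_i are nonnegative and the program is feasible.

The solution defines at most dC/ε horizontal boxes, which we fill as in Step 3 of Algorithm 1. There is no surplus. We set aside the cut items, F_0 and F_1. By (3), their area is at most ε + 2ε.

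**Remaining short rectangles.** Beside the configurations, at most dC free rectangles remain. Their heights sum to 1 + 2ε. The rounded long rectangles have at most 1 + ε times their original area. The configurations occupy no more area than the short rectangles wider than ε. Since A(I) ≤ 1, the free area is at least that of the remaining short rectangles. Fill the free rectangles one after another with NFDH. What is not packed has area at most ε(1 + 2ε) + dCθ′ ≤ 3ε, and we set it aside.

The rectangles set aside have height at most ε² and total area at most ε + 2ε + 3ε + 3ε = 9ε. NFDH packs them on top into height at most 19ε. The schedule has height at most 1 + 21ε and leaves out at most (2/ε) log(1/ε) rectangles. ∎

## 8 Conclusion

Strip packing has an approximation scheme once a number of rectangles depending only on ε may be left out. Unless P = NP, this number must grow at least linearly in 1/ε. For parallel task scheduling, the linear bound is correct up to a logarithmic factor.

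Two questions remain open. The first is whether polynomially many rectangles in 1/ε suffice for strip packing. Our method uses O(log(1/ε)) rounds in each direction, and each round multiplies the number of slabs, so a polynomial bound would need a further idea. The second concerns small k, for which Theorem 1 gives nothing. In particular, we do not know whether the lower bound of 5/4 can be attained when a single rectangle is left out.
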